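\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\CG}{\mathcal{C}_{\mathrm G}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Matrix Entropy-Power Inequality and\\ Moment-Constrained Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the capacities of multi-LED and multi-user optical channels under peak, first-moment, and second-moment constraints. Its main result is a matrix form of Shannon's entropy-power inequality. To every random vector $X$ with finite second moments and finite entropy we attach the covariance matrix $\N(X)$ of a Gaussian vector with the same entropy, in such a way that $\N(X+X')\succeq\N(X)+\N(X')$ for independent vectors and $\N(BX)\succeq B\N(X)B\T$ for surjective $B$. Moreover, for every Gaussian coupling of $\N(X_1),\dots,\N(X_k)$ there is one coupling of $X_1,\dots,X_k$ whose linear images all have at least as much entropy. As a consequence, constrained inputs support all rates that Gaussian inputs with these covariances support on four kinds of linear Gaussian channels: point-to-point, multiple-access, broadcast with private messages, and scalar with stationary noise and feedback. When each LED has only a second-moment constraint, nonnegativity costs at most a factor $4$ in power on these channels, at every signal-to-noise ratio (SNR). On every fixed point-to-point channel it costs at least a factor $2$ at high SNR. Both factors are best possible over real channel matrices.
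\end{abstract}

\section{Introduction}

Visible light communication reuses lighting equipment to carry data. With intensity modulation and direct detection, the channel input is a light intensity. It is therefore nonnegative, its peak and its mean are limited by safety and lighting requirements, and its second moment is limited by the driving circuit. For one LED and one photodetector, Ma and Wigger \cite{MW}, extending \cite{LMW}, found the asymptotic capacity under these constraints. The largest admissible entropy power $N^*$ governs it at high signal-to-noise ratio (SNR), and the largest admissible variance $V^*$ governs it at low SNR.

An actual installation has many LEDs, serves several users, and operates at finite SNR. Bounds and asymptotic results are available for multi-LED links \cite{LMWW,Chen,MMWW,Yang26} and for scalar broadcast channels \cite{YangBC}, mostly without a second-moment constraint. On a scalar link, the entropy-power inequality (EPI) shows that every input is at least as good as a Gaussian input of the same entropy. The capacity thus lies between the Gaussian capacities at powers $N^*$ and $V^*$. For vectors this argument is much weaker. Entropy power is a single number and says nothing about directions. The EPI is not even tight for two Gaussian vectors, unless their covariances are proportional. For the same reason, Bergmans's converse \cite{Bergmans} needed channel enhancement to reach vector broadcast channels \cite{WSS,LV}.

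Covariance and inverse Fisher information are matrices, and both are superadditive in the positive semidefinite order \cite{Zamir}. To our knowledge, no such matrix was known for entropy. The closest results are the inequality of Zamir and Feder \cite{ZF}, which requires independent coordinates, and the Gaussian comparisons of Aras and Courtade \cite{AC}, which build on \cite{Barthe,CL}. In \cite{AC}, a weighted sum of entropies of linear images is fixed first. The Gaussian vectors and the coupling are then chosen to suit that sum.

In this work, we construct an \emph{entropy-power matrix}, which depends only on the law of the vector, and we prove the EPI for it in the positive semidefinite order (Theorem~\ref{thm:matrix}). We then construct one coupling that works for all linear maps at once (Theorem~\ref{thm:coupling}). These results transfer the known Gaussian capacity regions of the four networks of Section~\ref{sec:model} to constrained inputs (Theorem~\ref{thm:cap}). Under per-LED constraints, the constants $N^*$ and $V^*$ of \cite{MW} turn out to be the best universal bounds on the equivalent Gaussian power, whatever the gains, the SNR, and the numbers of LEDs and users. For a fixed point-to-point channel at high SNR, we also improve the upper bound (Theorem~\ref{thm:high}).

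\section{Channel Model}\label{sec:model}

The LEDs are grouped into $k$ luminaires. The input is $X=(X_1,\dots,X_k)$, where $X_j\in\R^{n_j}$ lists the intensities of luminaire $j$. Each $X_j$ must lie in a closed set containing $0$. It must also satisfy finitely many constraints $\E[c(X_j)]\le\gamma$, where $c\ge0$ is continuous, $c(0)=0$, and $\gamma>0$. A law that meets these requirements is \emph{admissible}. For a code, expectations are averages over time, messages, and noise.

This model allows joint constraints within a luminaire, for instance on color or on total power. The basic case is that of \emph{per-LED constraints}, where $n_j=1$ and
\begin{equation}\label{eq:con}
0\le X_j\le\mathsf A,\qquad \E[X_j]\le\mathsf E,\qquad \E[X_j^2]\le\mathsf P ,
\end{equation}
with $\mathsf A,\mathsf E\in(0,\infty]$ and $\mathsf P\in(0,\infty)$.

We consider four networks. Channel matrices are arbitrary real matrices. In the first three networks the noises are standard Gaussian vectors, independent over time.
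\begin{enumerate}
\item \emph{Point-to-point:} $Y=HX+Z$. The matrix $H$ is fixed, or i.i.d.\ in a bounded set and known only to the receiver, or an unknown member of a finite set.
\item \emph{Multiple access:} $Y=HX+Z$ with $H$ fixed. The luminaires are divided among transmitters with independent messages.
\item \emph{Broadcast:} $Y_l=H_lX+Z_l$ for $l=1,\dots,L$, with fixed matrices and one private message per receiver.
\item \emph{Feedback:} one LED and $Y_t=X_t+Z_t$, with noiseless causal feedback. The noise is a centered stationary Gaussian process with a nonzero spectral density.
\end{enumerate}
Let $\Cc$ denote the capacity region. Let $\CG(K_1,\dots,K_k)$ denote the capacity region of the same network when the inputs are real and the only constraints are $\E[X_jX_j\T]\preceq K_j$. If every $K_j$ is the same number $P$, we write $\CG(P)$. With a single message, $C$ and $C_{\mathrm G}(P)$ denote the capacities. Logarithms are natural.

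The following constants are used below. Each supremum is over scalar $X$ satisfying \eqref{eq:con}, and the second is also over couplings of $X$ with $\Gamma\sim\mathcal N(0,1)$:
\begin{equation}\label{eq:const}
N^*:=\sup\frac{e^{2h(X)}}{2\pi e},\qquad Q^*:=\bigl(\sup\E[X\Gamma]\bigr)^2,\qquad V^*:=\sup\Var(X).
\end{equation}
For finite $\mathsf A$, $\mathsf E=\alpha_1\mathsf A$, and $\mathsf P=\alpha_2\mathsf A^2$, the computations in \cite{MW} give
\[
N^*=\frac{\mathsf A^2}{2\pi e}\Bigl(\min_{\lambda_1,\lambda_2\ge0}\int_0^1e^{\lambda_1(\alpha_1-y)+\lambda_2(\alpha_2-y^2)}\,dy\Bigr)^2,\qquad V^*=p(1-p)\mathsf A^2,
\]
where $p=\min\{\alpha_1,\alpha_2,1/2\}$.

Entropy is upper semicontinuous along weakly convergent sequences with bounded second moments \cite[Lemma~10]{AC}. In particular, $N^*$ is attained.

\section{The Entropy-Power Matrix}

Let $X\in\R^n$ be a random vector and $U$ an auxiliary random variable. Call $X$ \emph{regular given $U$} if $\E|X|^2<\infty$ and $h(X|U)>-\infty$. When $U$ is constant, we omit it.

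For $S\succ0$, let $Z_S\sim\mathcal N(0,S)$ be independent of $(X,U)$, and let
\[
M_{X|U}(S):=\E\bigl[\Cov(X\mid X+Z_S,U)\bigr]
\]
be the minimum mean-square error (MMSE) matrix. For $K\succ0$, define
\begin{equation}\label{eq:F}
F_{X|U}(K):=\int_0^\infty\Bigl(M_{X|U}(K/s)-\frac{K}{1+s}\Bigr)ds .
\end{equation}

\begin{theorem}\label{thm:matrix}
Let $X$ be regular given $U$. Then \eqref{eq:F} converges absolutely, and the equation $F_{X|U}(K)=0$ has exactly one solution $K\succ0$. This solution, denoted $\N(X|U)$, has the following properties.
\begin{enumerate}
\item $h(X|U)=\frac12\log\det\bigl(2\pi e\,\N(X|U)\bigr)$.
\item $\N(X|U)\preceq\Cov(X)$, and $\N(X)=\Cov(X)$ for Gaussian $X$. If $X$ is regular given $(U,U')$, then $\N(X|U,U')\preceq\N(X|U)$.
\item For every matrix $B$ of full row rank,
\begin{equation}\label{eq:lin}
\N(BX|U)\succeq B\,\N(X|U)\,B\T ,
\end{equation}
with equality if $B$ is invertible.
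\item If $X$ and $X'$ are regular and conditionally independent given $U$, then $\N((X,X')|U)=\diag(\N(X|U),\N(X'|U))$. If they also have the same dimension, then
\begin{equation}\label{eq:EPI}
\N(X+X'|U)\succeq\N(X|U)+\N(X'|U).
\end{equation}
For constant $U$, equality holds in \eqref{eq:EPI} if and only if $X$ and $X'$ are Gaussian.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p1}.\end{IEEEproof}

For $n=1$, $\N(X)$ is Shannon's entropy power. The next theorem treats dependent vectors. A vector without a density has entropy $-\infty$.

\begin{theorem}\label{thm:coupling}
Let $X_1,\dots,X_k$ be regular random vectors. Let $G=(G_1,\dots,G_k)$ be jointly Gaussian, possibly degenerate, with $\Cov(G_j)\preceq\N(X_j)$ for all $j$. Then there is a coupling $X=(X_1,\dots,X_k)$ such that
\begin{equation}\label{eq:dom}
h(BX)\ge h(BG)\qquad\text{for every matrix }B .
\end{equation}
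Moreover, whenever two disjoint subfamilies of $G_1,\dots,G_k$ are independent, so are the corresponding subfamilies of $X_1,\dots,X_k$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p2}.\end{IEEEproof}

For scalar $X_j$ the hypothesis is also necessary, as one sees by letting $B$ select a coordinate.

\section{The Capacity at Every SNR}

\begin{theorem}\label{thm:cap}
Consider any of the four networks of Section~\ref{sec:model}. For all admissible regular $X_1,\dots,X_k$,
\begin{equation}\label{eq:inner}
\CG\bigl(\N(X_1),\dots,\N(X_k)\bigr)\subseteq\Cc .
\end{equation}
Under the per-LED constraints \eqref{eq:con},
\begin{equation}\label{eq:sandwich}
\CG(N^*)\subseteq\Cc\subseteq\CG(V^*).
\end{equation}
Neither constant in \eqref{eq:sandwich} can be improved, even within the family $Y=\rho X+Z$, $\rho>0$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p3}.\end{IEEEproof}

\section{The Asymptotic High-SNR Capacity}

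For a fixed point-to-point channel, $V^*$ can be replaced by $Q^*$ at the price of an additive term. This term vanishes when $H$ is replaced by $\rho H$ and $\rho\to\infty$. Assuming full row rank loses nothing, because the receiver can project onto the range of $H$.

\begin{theorem}\label{thm:high}
Let $H$ be fixed, with $m$ rows and rank $m$. Under \eqref{eq:con},
\[
C\le C_{\mathrm G}(Q^*)+\sqrt{m/Q^*}\;\tr\bigl((HH\T)^{-1/2}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Delete the zero columns of $H$. Let $\Sigma$ maximize $\det(I+H\Sigma H\T)$ subject to $\Sigma\succeq0$ and $\Sigma_{jj}\le Q^*$. Put $S=I+H\Sigma H\T$ and $W=H\T S^{-1}H$, so that $C_{\mathrm G}(Q^*)=\frac12\log\det S$. By first-order optimality, $\Sigma$ also maximizes $\Sigma'\mapsto\tr(W\Sigma')$ over the same set. Semidefinite duality therefore gives a diagonal $\Lambda\succeq W$ with $Q^*\tr\Lambda=\tr(W\Sigma)\le m$.

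Let $w_j$ be the $j$th column of $S^{-1/2}H$. Then $\Lambda_{jj}\ge|w_j|^2>0$. The matrix $\Lambda^{-1/2}W\Lambda^{-1/2}\preceq I$ has rank $m$, so $\sum_j|w_j|^2/\Lambda_{jj}\le m$. By the Cauchy--Schwarz inequality, $\sqrt{Q^*}\sum_j|w_j|\le m$.

Fix an admissible input. Talagrand's inequality \cite{Talagrand} states that $W_2^2(\nu,\mathcal N(0,I))\le2D(\nu\|\mathcal N(0,I))$, where $W_2$ is the quadratic Wasserstein distance. Apply it to the law of $S^{-1/2}Y$ and expand both sides. This gives a coupling with $\Gamma\sim\mathcal N(0,I)$ for which
\begin{align*}
I(X;Y)-\tfrac12\log\det S&=h(S^{-1/2}Y)-h(\Gamma)\le\E\langle\Gamma,S^{-1/2}Y\rangle-m\\
&=\sum_j\E\bigl[X_j\langle\Gamma,w_j\rangle\bigr]+\E\langle\Gamma,S^{-1/2}Z\rangle-m\\
&\le\sqrt{Q^*}\sum_j|w_j|+\tr S^{-1/2}-m\;\le\;\tr S^{-1/2}.
\end{align*}
Finally, $W\preceq\Lambda$ is equivalent to $S\succeq H\Lambda^{-1}H\T$. Since $\Lambda\preceq(m/Q^*)I$, we get $S\succeq(Q^*/m)HH\T$.
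\end{IEEEproof}

\begin{corollary}
Let $\mathsf A=\mathsf E=\infty$ in \eqref{eq:con}. In all four networks,
\[
\CG(\mathsf P/4)\subseteq\Cc\subseteq\CG(\mathsf P).
\]
For $Y=\rho HX+Z$ with $H$ fixed, $\limsup_{\rho\to\infty}\bigl(C-C_{\mathrm G}(\mathsf P/2)\bigr)\le0$. Over real channel matrices, the constants $1/4$ and $1/2$ are best possible.
\end{corollary}
\begin{IEEEproof}
The half-normal law maximizes entropy, so $N^*=\mathsf P/4$. Clearly $V^*\le\mathsf P$. Also $\E[X\Gamma]\le\E[X\Gamma^+]\le\sqrt{\mathsf P/2}$, with equality for $X=\sqrt{2\mathsf P}\,\Gamma^+$, so $Q^*=\mathsf P/2$. Theorems~\ref{thm:cap} and~\ref{thm:high} now give everything except the sharpness of $1/2$.

For that, take $H=(1,-1)$. The input $\sqrt{2\mathsf P}\,(\Gamma^+,\Gamma^-)$ achieves $\frac12\log(1+2\rho^2\mathsf P)=C_{\mathrm G}(\mathsf P/2)$.
\end{IEEEproof}

\section{Discussion of the Results}

Taking determinants in \eqref{eq:EPI} and using Minkowski's determinant inequality gives Shannon's EPI. The requirement of proportional covariances comes entirely from this last step. Properties 1 and 3 say that every regular vector has a Gaussian counterpart of the same entropy, none of whose linear images has more entropy than the corresponding image of the vector.

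Theorem~\ref{thm:coupling} implies the main comparison of Aras and Courtade \cite[Theorem~1]{AC}. Take $\Cov(G_j)=\N(X_j)$. Then \eqref{eq:dom} increases every positively weighted sum of entropies of linear images. It also decreases every total correlation $\sum_{j\in J}h(X_j)-h((X_j)_{j\in J})$, so the dependence constraints of \cite{AC} are preserved. What is new is that neither the Gaussian marginals nor, given $G$, the coupling depend on the linear maps.

With the conditional form of \eqref{eq:EPI}, Bergmans's argument applies to vectors without enhancement. Let $\E|X|^2<\infty$ and put $K=\N(X+Z_{S_1}|U)-S_1$. Property 2, with $U'=X$, gives $0\preceq K\preceq\Cov(X)$. Properties 1 and 4 give
\[
h(X+Z_{S_1}|U)=\tfrac12\log\det\bigl(2\pi e(K+S_1)\bigr),\qquad h(X+Z_{S_2}|U)\ge\tfrac12\log\det\bigl(2\pi e(K+S_2)\bigr),
\]
with the same $K$ for all $S_2\succ S_1$.

The power gap $V^*/N^*$ in \eqref{eq:sandwich} depends only on the constraints. It is $4$ (about $6.02$~dB) with only a second-moment constraint. It is $\pi e/2$ (about $6.30$~dB) when $\mathsf E\ge\mathsf A/2$ and $\mathsf P\ge\mathsf A^2/2$, so that only the peak matters. If $\mathsf A=\infty$ and $\mathsf P\le2\mathsf E^2$, the exponential law with second moment $\mathsf P$ is admissible, and the gap is at most $4\pi/e$ (about $6.65$~dB). The gap is large when the first-moment constraint is far tighter than the other two. This is unavoidable, since both constants are sharp.

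We do not determine the constrained capacities exactly. Nor do we treat interference or relay networks, whose rate expressions subtract entropies that \eqref{eq:dom} does not bound from above.

\section{Proof of Theorem~\ref{thm:matrix}}\label{sec:p1}

The starting point is the MMSE proof of the EPI by Verd\'u and Guo \cite{VG}. We keep the whole error matrix instead of its trace, and we let a fixed point choose the shape of the noise. The comparison step is inspired by the theory of the Karcher mean of matrices \cite{LP}.

Write $M=M_{X|U}$ and $F=F_{X|U}$. Degrading an observation increases the error matrix. Hence
\begin{align}
M(S)&\preceq M(S')&&\text{if }S\preceq S',\label{eq:M1}\\
M_{BX|U}(BSB\T)&\succeq BM(S)B\T&&\text{if $B$ has full row rank}.\label{eq:M2}
\end{align}
Equality holds in \eqref{eq:M2} for invertible $B$. Since $h(X)>-\infty$, $\Cov(X)$ is nonsingular. In the next subsection we may therefore assume $\Cov(X)=I$.

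\subsection{Convergence and Existence}

The best linear estimator of $X$ from $X+Z_{K/s}$ has error matrix $(I+sK^{-1})^{-1}$. Thus
\[
\Delta(K,s):=(K+sI)^{-1}-K^{-1/2}M(K/s)K^{-1/2}\succeq0 .
\]
The I-MMSE formula \cite{GSV}, applied to $K^{-1/2}X$ conditionally on $U$, reads
\[
\int_0^T\tr\bigl(K^{-1}M(K/s)\bigr)ds=2I(X;X+Z_{K/T}|U).
\]
It follows that
\[
\int_0^T\tr\Delta(K,s)\,ds=\log\det\bigl(2\pi e(I+K/T)\bigr)-2h(X+Z_{K/T}|U).
\]
As $T\to\infty$, the last entropy decreases to $h(X|U)$, by upper semicontinuity and monotone convergence. Therefore $R(K):=\int_0^\infty\Delta(K,s)\,ds$ converges absolutely, and
\begin{equation}\label{eq:trace}
R(K)\succeq0,\qquad\tr R(K)=d:=n\log(2\pi e)-2h(X|U).
\end{equation}
The number $d$ does not depend on $K$. Since $\int_0^\infty\bigl((K+sI)^{-1}-(1+s)^{-1}I\bigr)ds=-\log K$, the integral \eqref{eq:F} converges absolutely and
\begin{equation}\label{eq:FR}
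F(K)=-K^{1/2}\bigl(\log K+R(K)\bigr)K^{1/2}.
\end{equation}

We check that $R$ is continuous. The function $s\mapsto\tr(K^{-1}M(K/s))$ is continuous, because the MMSE is continuous in the SNR for each value of $U$ and is dominated by the conditional variance. By \eqref{eq:M1}, $s\mapsto M(K/s)$ is monotone, so it is continuous too. Any $S'$ close to $S$ lies between $(1-\epsilon)S$ and $(1+\epsilon)S$. Another use of \eqref{eq:M1} then shows that $M$ is continuous. Now let $K_i\to K\succ0$. Then $\Delta(K_i,\cdot)\to\Delta(K,\cdot)$ pointwise. The entries are bounded in absolute value by the traces, whose integrals all equal $d$. Generalized dominated convergence gives $R(K_i)\to R(K)$.

By \eqref{eq:trace}, the continuous map $\Psi\mapsto R(e^{-\Psi})$ sends the compact convex set $\{\Psi\succeq0:\tr\Psi=d\}$ into itself. By Brouwer's theorem it has a fixed point $\Psi$. By \eqref{eq:FR}, $K=e^{-\Psi}$ solves $F(K)=0$. This solution satisfies
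\begin{equation}\label{eq:sol}
K\preceq I,\qquad\log\det K=-d .
\end{equation}

\subsection{Comparison and Uniqueness}

\begin{lemma}\label{lem:comp}
If $K_1,K_2\succ0$ and $F(K_1)\succeq0\succeq F(K_2)$, then $K_1\preceq K_2$.
\end{lemma}
\begin{IEEEproof}
For $c>0$, a change of variable gives
\begin{equation}\label{eq:scale}
F(cK)=\lim_{T\to\infty}\Bigl(c\int_0^{T/c}M(K/s)\,ds-cK\log(1+T)\Bigr)=cF(K)-(c\log c)K .
\end{equation}
Let $c$ be the smallest number with $K_1\preceq cK_2$, and choose $v\ne0$ with $v\T K_1v=c\,v\T K_2v$. Compare the integrals \eqref{eq:F} for $K_1$ and $cK_2$ in the direction $v$. Their second terms agree, and their first terms are ordered by \eqref{eq:M1}. With \eqref{eq:scale},
\[
0\le v\T F(K_1)v\le v\T F(cK_2)v\le-(c\log c)\,v\T K_2v .
\]
Hence $c\le1$.
\end{IEEEproof}

The lemma shows that the solution is unique, and that
\begin{equation}\label{eq:sub}
F_{X|U}(K)\succeq0\quad\Longrightarrow\quad K\preceq\N(X|U).
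\end{equation}

\subsection{The Four Properties}

Equality in \eqref{eq:lin} for invertible $B$ follows from equality in \eqref{eq:M2}. Together with \eqref{eq:sol}, this gives property 1 and $\N(X|U)\preceq\Cov(X)$. For Gaussian $X$ and constant $U$ we have $d=0$, so $\N(X)=\Cov(X)$. Since $F_{X|U}\succeq F_{X|U,U'}$, the rest of property 2 follows from \eqref{eq:sub} with $K=\N(X|U,U')$.

Let $B$ have full row rank. Completing $B$ to an invertible matrix and using subadditivity of entropy shows that $BX$ is regular given $U$. For $K=\N(X|U)$, inequality \eqref{eq:M2} gives $F_{BX|U}(BKB\T)\succeq BF(K)B\T=0$. Now \eqref{eq:sub} gives \eqref{eq:lin}.

If $X$ and $X'$ are conditionally independent, then
\[
M_{(X,X')|U}(\diag(S,S'))=\diag\bigl(M_{X|U}(S),M_{X'|U}(S')\bigr).
\]
The same identity holds for $F$, and uniqueness gives the product formula. Taking $B=(I\;\,I)$ in \eqref{eq:lin} gives \eqref{eq:EPI}.

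Gaussian vectors give equality in \eqref{eq:EPI}. Conversely, suppose that equality holds with $U$ constant, and put $K=\N(X)$ and $K'=\N(X')$. The function
\[
s\mapsto M_{X+X'}\bigl((K+K')/s\bigr)-M_X(K/s)-M_{X'}(K'/s)
\]
is continuous and positive semidefinite, and its integral is zero. It therefore vanishes at $s=1$. So the best estimate of $X+X'$ from the pair of noisy observations depends only on their sum. That is, $f(y)+f'(y')$ is a function of $y+y'$, where $f(y)=\E[X|X+Z_K=y]$ and $f'$ is the corresponding estimator of $X'$. Both estimators are smooth, and differentiating in $y$ and in $y'$ shows that both are affine. We have $f(y)=y+K\nabla\log q(y)$, where $q$ is the density of $X+Z_K$. Hence $X+Z_K$ is Gaussian, and so is $X$. The same holds for $X'$.

\section{Proof of Theorem~\ref{thm:coupling}}\label{sec:p2}

We drive F\"ollmer processes \cite{Follmer} by correlated Brownian motions, as in Lehec's proof of the reverse Brascamp--Lieb inequality \cite{Lehec}; see also \cite{CL}. The correlation is chosen by a second fixed point. Predistorting a correlation matrix in this way recalls Krivine's rounding method \cite{Krivine}.

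Adding independent Gaussian vectors to the $G_j$ cannot decrease any $h(BG)$ and does not change the cross-covariances. We may thus assume $\Cov(G_j)=\N(X_j)$. After an affine change of each block, we may also assume $\E X_j=0$ and $\N(X_j)=I$. Put $\Sigma=\Cov(G)$.

\subsection{One Block}

Fix $j$ and drop it from the notation. Let $b$ be a standard Brownian bridge independent of $X$. Define
\[
\xi_t=tX+b_t,\qquad u_t=\frac{\E[X|\xi_t]-\xi_t}{1-t},\qquad\beta_t=\xi_t-\int_0^tu_r\,dr .
\]
Given $X$, the process $\xi$ has drift $(X-\xi_t)/(1-t)$. Moreover, $\xi_t$ is a sufficient statistic for $X$ given $(\xi_r)_{r\le t}$. By the innovations theorem, $\beta$ is a standard Brownian motion in the filtration of $\xi$.

Put $s=t/(1-t)$, so that $\xi_t/t$ is $X$ plus noise of covariance $I/s$. The orthogonal decomposition $X-\xi_t=(X-\E[X|\xi_t])+(1-t)u_t$ gives
\[
(1-t)^2\Cov(X)+t(1-t)I=M_X(I/s)+(1-t)^2\,\E[u_tu_t\T].
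\]
Divide by $(1-t)^2$ and integrate, using $ds=dt/(1-t)^2$:
\begin{equation}\label{eq:diag}
\Cov(X)-\int_0^1\E[u_tu_t\T]\,dt=\int_0^\infty\Bigl(M_X(I/s)-\frac{sI}{(1+s)^2}\Bigr)ds=F_X(I)+I=I .
\end{equation}
The last equality is where the definition of $\N(X)$ is used. In particular, $u$ has finite energy and $X=\beta_1+\int_0^1u_t\,dt$. Note also that $\E u_t=0$.

\subsection{A Family of Couplings}

Let $\mathcal A$ be the affine space of symmetric block matrices $K$ with $K_{jj}=I$ for all $j$, and with $K_{ij}=0$ whenever $\Sigma_{ij}=0$. Let $\mathcal K$ be the set of its positive semidefinite elements. This set is compact and convex, and it contains $I$ and $\Sigma$.

For $K\in\mathcal K$, let $\beta=(\beta^{1},\dots,\beta^{k})$ be a Brownian motion with $\Cov(\beta_1)=K$. Each $\beta^j$ is standard. Given $\beta$, draw the paths $\xi^1,\dots,\xi^k$ independently, each from its conditional law given $\beta^j$ in the one-block construction. This is the Yamada--Watanabe construction \cite[Sec.~5.3.D]{KS}. The conditional law of $(\xi^j_r)_{r\le t}$ given $\beta^j$ depends only on $(\beta^j_r)_{r\le t}$. Hence $\beta$ remains a Brownian motion in the joint filtration.

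Stacking the blocks gives a coupling $X=\beta_1+\int_0^1u_t\,dt$ of $X_1,\dots,X_k$, with $u$ adapted. If two subfamilies of $G$ are independent, then $K$ vanishes between them. The corresponding Brownian motions are then independent, and so are the corresponding paths. Thus every $K\in\mathcal K$ gives the independence claimed in the theorem.

Define
\[
\Theta(K):=\E[XX\T]-\int_0^1\E[u_tu_t\T]\,dt .
\]

\begin{lemma}\label{lem:theta}
The map $\Theta$ sends $\mathcal K$ continuously into $\mathcal A$. If $Kv=0$, then $v\T\Theta(K)v\le0$.
\end{lemma}
\begin{IEEEproof}
The diagonal blocks equal $I$ by \eqref{eq:diag}. If $K_{ij}=0$, then $\xi^i$ and $\xi^j$ are independent. Since $X$ and $u_t$ are centered, $\Theta_{ij}(K)=0$.

Let $i\ne j$. By conditional independence, each entry of $\E[X_iX_j\T]$ and of $\E[u^i_t(u^j_t)\T]$ has the form $\E[\phi(\beta^i)\psi(\beta^j)]$. Here $\phi$ and $\psi$ are square-integrable Wiener functionals that do not depend on $K$. If they are bounded and continuous, this expectation is continuous in $K$, because $\beta$ is $K^{1/2}$ times a standard Brownian motion. The general case follows by $L^2$ approximation, which is uniform in $K$ because the laws of $\beta^i$ and $\beta^j$ are fixed. The integrand in $t$ is bounded by the integrable function $(\E|u^i_t|^2\,\E|u^j_t|^2)^{1/2}$, which does not depend on $K$. So $\Theta$ is continuous.

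If $Kv=0$, then $v\T X=\int_0^1v\T u_t\,dt$. Jensen's inequality gives $v\T\Theta(K)v\le0$.
\end{IEEEproof}

\subsection{Choice of the Correlation}

For $D\in\mathcal A$, let $\mu(D)=\max\{0,-\lambda_{\min}(D)\}$ and $\pi(D)=(D+\mu(D)I)/(1+\mu(D))$. Then $\pi$ maps $\mathcal A$ continuously into $\mathcal K$. By Brouwer's theorem, some $K\in\mathcal K$ satisfies $K=\pi(K+\Sigma-\Theta(K))$. With $\mu=\mu(K+\Sigma-\Theta(K))$, this reads
\[
\Theta(K)=\Sigma+\mu(I-K).
\]
If $\mu>0$, then $K$ is singular. A unit vector $v$ in its kernel would satisfy $v\T\Theta(K)v\ge\mu>0$, contrary to Lemma~\ref{lem:theta}. Hence $\mu=0$ and $\Theta(K)=\Sigma$. We use the coupling given by this $K$.

\subsection{The Entropy Bound}

Fix $B$ with $m$ rows. We may assume $B\Sigma B\T\succ0$, since otherwise $h(BG)=-\infty$. Then $K_B:=BKB\T\succ0$ by Lemma~\ref{lem:theta}.

The relative entropy of a standard Brownian motion with an adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift \cite[Proposition~1]{Lehec}. Apply this to the Brownian motion $K_B^{-1/2}B\beta$ with drift $K_B^{-1/2}Bu$, and keep only the endpoint:
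\[
D\bigl(BX\,\|\,\mathcal N(0,K_B)\bigr)\le\frac12\int_0^1\E\bigl|K_B^{-1/2}Bu_t\bigr|^2dt .
\]
Therefore
\begin{align*}
h(BX)&=\tfrac12\log\det(2\pi K_B)+\tfrac12\E\bigl|K_B^{-1/2}BX\bigr|^2-D\bigl(BX\,\|\,\mathcal N(0,K_B)\bigr)\\
&\ge\tfrac12\log\det(2\pi K_B)+\tfrac12\tr\bigl(K_B^{-1}B\,\Theta(K)B\T\bigr)\\
&\ge\tfrac12\log\det(2\pi e\,B\Sigma B\T)=h(BG).
\end{align*}
The last inequality uses $\Theta(K)=\Sigma$ and the bound $\tr D\ge m+\log\det D$ for positive definite $m\times m$ matrices $D$.

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:p3}

We use the standard coding theorems and Gaussian capacity formulas in \cite{EGK}. Random codes meet the average constraints up to an arbitrarily small excess, which is removed by appending a few zero symbols. A nondegenerate Gaussian vector can be used as an extra block in Theorem~\ref{thm:coupling}, because its entropy-power matrix is its covariance.

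\subsection{Point-to-Point and Multiple-Access Channels}

In these networks, $\CG(\N(X_1),\dots,\N(X_k))$ is achieved by Gaussian inputs $G$ with $\Cov(G_j)\preceq\N(X_j)$ that are independent across transmitters. Apply Theorem~\ref{thm:coupling} to $(G_1,\dots,G_k,Z)$. The resulting $X$ is admissible, independent across transmitters, and independent of $Z$. Taking $B=(H'\;\,I)$ gives
\begin{equation}\label{eq:allH}
I(X;H'X+Z)\ge I(G;H'G+Z)\qquad\text{for every }H' .
\end{equation}
Since $X$ does not depend on $H'$, we can average \eqref{eq:allH} over the fading or minimize it over a finite set. This covers the three point-to-point models. Each sum-rate bound of the multiple-access channel also has the form \eqref{eq:allH}, with the columns of the remaining transmitters set to zero.

\subsection{Broadcast Channels}

By projecting the outputs, assume that every $H_l$ has full row rank. By \cite{WSS}, $\CG(\N(X_1),\dots,\N(X_k))$ is the closed convex hull of the rates achieved by dirty-paper coding \cite{Costa}. Up to the order of the users, these rates are
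\[
R_l=I(W_l;W_l+\Xi_l),\qquad W_l=H_lG^{(l)},\qquad\Xi_l=H_l\sum_{i>l}G^{(i)}+Z_l .
\]
Here the $G^{(l)}$ are independent centered Gaussian vectors whose sum $G$ satisfies $\Cov(G_j)\preceq\N(X_j)$. By continuity, we may assume that $\Omega=(G^{(1)},\dots,G^{(L)})$ is nondegenerate. We must show that $(R_1,\dots,R_L)\in\Cc$.

Let $D_l=\Cov(W_l)\Cov(W_l+\Xi_l)^{-1}$, which is invertible, and define
\[
\tilde U_l=D_l^{-1}W_l+H_l\sum_{i<l}G^{(i)},\qquad V_l(\Omega)=\tilde U_l-H_lG .
\]
Then $V_l$ is linear in $\Omega$, and $V_l(\Omega)-Z_l=D_l^{-1}\bigl(W_l-\E[W_l|W_l+\Xi_l]\bigr)$. With $e_l:=h(V_l(\Omega)-Z_l)$, this gives
\[
h\bigl(\tilde U_l\mid G^{(1)},\dots,G^{(l-1)}\bigr)-e_l=h(W_l)-h(W_l|W_l+\Xi_l)=R_l .
\]
Each $\tilde U_i$ is a function of $G^{(1)},\dots,G^{(i)}$. The chain rule therefore gives $h(\tilde U_J)\ge\sum_{l\in J}(R_l+e_l)$ for every set $J$ of users.

Apply Theorem~\ref{thm:coupling} to $(G_1,\dots,G_k,\Omega)$ to obtain $(X,\Omega)$. Take the noises independent of this pair, and put $U_l=H_lX+V_l(\Omega)$. The law of $\Omega$ is unchanged, and $U_l-Y_l=V_l(\Omega)-Z_l$. Hence
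\begin{equation}\label{eq:marton}
h(U_l|Y_l)\le e_l,\qquad h(U_J)\ge h(\tilde U_J)\ge\sum_{l\in J}(R_l+e_l).
\end{equation}

For any labeling of the users, Marton coding in its successive form \cite{Marton}, \cite[Ch.~8]{EGK} achieves the positive parts of
\[
R_l':=I(U_l;Y_l)-I(U_l;U_1,\dots,U_{l-1}).
\]
All these terms are finite. The passage from finite alphabets is made by quantizing the $U_l$ and $Y_l$ and drawing $X$ from its conditional law given the quantized auxiliaries. Quantization does not increase the second term, and the first term converges.

Given nonnegative weights, relabel the users so that $\mu_1\ge\dots\ge\mu_L$, and put $\mu_{L+1}=0$. By \eqref{eq:marton}, for every $i$,
\[
\sum_{l\le i}R'_l=h(U_1,\dots,U_i)-\sum_{l\le i}h(U_l|Y_l)\ge\sum_{l\le i}R_l .
\]
Multiplying by $\mu_i-\mu_{i+1}$ and summing gives $\sum_l\mu_lR'_l\ge\sum_l\mu_lR_l$. The region $\Cc$ is closed, convex, and closed under lowering rates. As the weights were arbitrary, it contains $(R_1,\dots,R_L)$.

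\subsection{The Feedback Channel}

Let $P$ be the entropy power of the given admissible law. By Cover and Pombra \cite{CP}, $C_{\mathrm G}(P)\le\sup_Tc_T$, where
\[
Tc_T=\max\bigl\{h(G^T+Z^T)-h(Z^T)\bigr\}.
\]
The maximum is over $G^T=BZ^T+V$ with average power at most $P$, where $B$ is strictly lower triangular and $V$ is centered Gaussian and independent of the noise. The objective equals $I(V;G^T+Z^T)$. Let $\varepsilon_t=Z_t-\E[Z_t|Z_1,\dots,Z_{t-1}]$. A centered jointly Gaussian input has the stated form if and only if
\begin{equation}\label{eq:causal}
\E[G_t\varepsilon_r]=0\qquad\text{for all }r\ge t .
\end{equation}

We first equalize the powers by averaging over shifts, as in \cite{Kim}. Take a window of length $\ell>2T$. For each of the $T$ shifts of a grid of length-$T$ blocks, use the optimal scheme on every complete block, with independent copies of $V$, and send zero elsewhere. Since the copies are independent, each shift has objective at least $(\ell-2T)c_T$. Now average the joint covariance of input and noise over the shifts. This preserves \eqref{eq:causal} and gives power at most $P$ in every slot. By concavity of $\log\det$, the Gaussian input $G^\ell$ with the averaged covariance still has objective at least $(\ell-2T)c_T$.

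Apply Theorem~\ref{thm:coupling} to the scalar blocks $G_1,\dots,G_\ell,\varepsilon_1,\dots,\varepsilon_\ell$, giving each input the prescribed law. By \eqref{eq:causal}, each $\varepsilon_t$ is independent of $(X^t,\varepsilon^{t-1})$. So the noise keeps its law, and the inputs can be generated causally as $X_t=x_t(\omega,Z^{t-1})$, with a random seed $\omega$ independent of the noise. Feedback reveals $Z^{t-1}$ to the transmitter. Given $\omega$, the map $Z^\ell\mapsto Y^\ell$ is a triangular bijection that preserves Lebesgue measure. Hence
\[
I(\omega;Y^\ell)=h(X^\ell+Z^\ell)-h(Z^\ell)\ge(\ell-2T)c_T .
\]

Use codewords of i.i.d.\ seeds on consecutive windows. Decode by comparing the sum of the single-window information densities with a threshold $\tau$. For any output, a wrong codeword exceeds $\tau$ with probability at most $e^{-\tau}$, by Markov's inequality. The noise has a spectral density, so its windows form an ergodic sequence. The average information density of the true codeword therefore converges to $I(\omega;Y^\ell)$, and the average costs converge to their means. Thus $C\ge(1-2T/\ell)c_T$. Letting $\ell\to\infty$ and taking the supremum over $T$ completes the proof of \eqref{eq:inner}.

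\subsection{Upper Bound and Sharpness}

The first inclusion in \eqref{eq:sandwich} is \eqref{eq:inner} for the maximum-entropy law. For the second, consider a code satisfying \eqref{eq:con}. The law of LED $j$, averaged over time, messages, and noise, satisfies \eqref{eq:con}. Its variance is therefore at most $V^*$. Subtracting its mean, a constant known to all terminals, gives a code with the same error probability and with power at most $V^*$ per input.

Finally, consider $Y=\rho X+Z$. The laws satisfying \eqref{eq:con} form a weakly compact set with bounded second moments. Upper semicontinuity of entropy gives $\limsup_{\rho\to\infty}(C-\log\rho)\le\frac12\log N^*$, so $N^*$ cannot be increased. As $\rho\to0$, $I(X;Y)=\frac12\rho^2\Var(X)+o(\rho^2)$ for each admissible $X$ \cite{GSV}, so $V^*$ cannot be decreased. For finite $\mathsf A$, these are the two regimes studied in \cite{MW}.

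\end{document}
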